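\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{A short proof of convergence of the projected gradient method
for convex optimization in real Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bello Cruz and de Oliveira proved that the projected gradient
method with the Armijo line search converges weakly to a minimizer of a convex
function over a closed convex subset of a Hilbert space, provided that a
minimizer exists and the gradient is uniformly continuous on bounded sets. We
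give a short, self-contained proof of this theorem. If the function values
stayed away from the optimal value, the iterates would trace a path of finite
length and hence converge in norm, and the Armijo rule does not allow norm
convergence to a nonoptimal point. The argument needs only continuity of the
gradient, so the uniformity assumption disappears. The same line search lemma
gives a short proof of their strong convergence theorem for a modified method.
\end{abstract}

{\small
\noindent{\bf Keywords:} Armijo line search; Convex minimization; Finite
length; Projected gradient method; Weak and strong convergence.

\noindent{\bf Mathematics Subject Classification (2020):} 90C25, 90C30.
}

\section{Introduction}

This note concerns the problem
\begin{equation}\label{prob}
\min\, f(x)\;\mbox{ s.t. }\;x\in C,
\end{equation}
where $C$ is a closed convex set in a real Hilbert space $\HH$ and
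$f:\HH\to\RR$ is convex and Gateaux differentiable. Throughout, the solution
set $S_*$ is nonempty and
\begin{equation}\label{H}
\mbox{the restriction of $\nabla f$ to $C$ is norm-to-norm continuous.}\tag{H}
\end{equation}
Starting from $x^0\in C$, the projected gradient method computes
\[
x^{k+1}=x^k+\alpha_k\big(P_C(x^k-\beta_k\nabla f(x^k))-x^k\big).
\]
Constant stepsizes, which go back to \cite{goldstein}, call for a Lipschitz
constant of $\nabla f$. Stepsizes prescribed in advance, as in \cite{AIS},
avoid this constant but need not produce descent. We consider the Armijo rule
\cite{armijo} along the feasible direction: $\beta_k$ ranges over a compact
interval of positive numbers, and $\alpha_k$ is found by backtracking.

In finite dimensions, convergence of the whole sequence under this rule was
proved in \cite{BGIS,KM} for unconstrained problems and by Iusem \cite{iusem}
for problem~\eqref{prob}; see \cite{BP} for a scaled version. A quasi-Fej\'er
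inequality shows that the iterates are bounded, and compactness then supplies
a cluster point at which continuity of $\nabla f$ can be used.

In a Hilbert space, boundedness supplies only weak cluster points. Bello Cruz
and de Oliveira \cite[Theorems 3.1 and 3.2]{BO} obtained weak convergence by
assuming that $\nabla f$ is uniformly continuous on bounded sets. Their proof
distinguishes two cases according to whether $\alpha_k\to0$, and identifies
the weak cluster points through the maximal monotonicity of the sum of
$\nabla f$ and the normal cone operator of $C$. Bello Cruz and Nghia
\cite[Theorem 4.2]{BN} follow a similar plan for forward-backward splitting
with a different line search. Salzo \cite{salzo} covers the present method
within a general theory of variable metric forward-backward algorithms. That
theory rests on an abstract convergence principle and assumes uniform
continuity of $\nabla f$ on weakly compact subsets of the feasible set.

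We shorten the proof by showing that the line search never has to be studied
along a weakly convergent subsequence. Two terms of the usual quasi-Fej\'er
computation, combined by $a^2+b^2\ge 2ab$, give
\[
\sum_{k=0}^\infty\sqrt{f(x^k)-f_*}\;\|x^{k+1}-x^k\|<\infty,
\]
where $f_*$ is the optimal value. So if $f(x^k)$ does not decrease to $f_*$,
the iterates converge \emph{in norm}, and the finite-dimensional line search
argument yields a contradiction. Completeness of $\HH$ thus takes over the
role of compactness, and \eqref{H} suffices. We have not found the weak
convergence theorem under \eqref{H} alone in the literature.

Section~\ref{s:prel} lists the elementary facts that we use.
Section~\ref{s:weak} proves weak convergence. Section~\ref{s:strong} treats
the strongly convergent variant of \cite{BO}, and Section~\ref{s:final}
compares the argument with the earlier ones.

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of
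$\HH$, and $P_K(x)$ for the point of a nonempty closed convex set $K$ nearest
to $x$. A weak cluster point of a sequence is the weak limit of a subsequence.

\section{Preliminaries}\label{s:prel}

The following facts can be found in \cite{BC}. Convexity of $f$ gives
\begin{equation}\label{grad}
f(y)\ge f(x)+\la\nabla f(x),y-x\ra\quad\mbox{for all }x,y\in\HH,
\end{equation}
and the projection onto a nonempty closed convex set $K$ satisfies
\begin{equation}\label{proj}
\la x-P_K(x),y-P_K(x)\ra\le0\quad\mbox{for all }x\in\HH,\ y\in K.
\end{equation}
Every bounded sequence in $\HH$ has a weak cluster point, and it converges
weakly if it has only one. The set $C$ is weakly closed, so \eqref{grad} with
$x=p$ shows that
\begin{equation}\label{lsc}
\mbox{if $x^k\in C$ and $f(x^k)\to\ell$, then each weak cluster point $p$
satisfies $p\in C$ and $f(p)\le\ell$.}
\end{equation}

Uniform continuity of $\nabla f$ on bounded sets implies \eqref{H}. A standard
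type of example, which is not needed in the proofs, shows that the converse
fails.

\begin{example}\label{ex}
Let $C$ be the closed unit ball of $\ell^2$, and let
$f(x)=\sum_{n\ge1}x_n^{2n}/(2n)$. Each point of $\ell^2$ has a neighborhood on
which $|x_n|\le1/2$ for all $n$ beyond a fixed index, and every map
$t\mapsto t^{2n-1}$ is $1$-Lipschitz on $[-1/2,1/2]$. Hence $f$ is finite,
convex and differentiable, and $\nabla f(x)=(x_n^{2n-1})_{n\ge1}$ is locally
Lipschitz. Also $\|\nabla f\|\le1$ on $C$. But $\nabla f$ is not uniformly
continuous on the weakly compact set $C$, since the unit vectors $e_n$ satisfy
$\|\nabla f(e_n)-\nabla f((1-1/n)e_n)\|\to1-e^{-2}$.
\end{example}

\section{Weak Convergence of the Classical Method}\label{s:weak}

Fix $\theta,\delta\in(0,1)$ and numbers $\beta_k\in[\check\beta,\hat\beta]$,
where $0<\check\beta\le\hat\beta<\infty$. The first algorithm of \cite{BO}
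reads as follows.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
\noindent{\bf Algorithm A1}

\medskip
\noindent{\bf Initialization Step:} Choose $x^0\in C$.

\noindent{\bf Iterative Step 1:} At the point $x^k$, put
\begin{equation}\label{dir}
d^k:=P_C(x^k-\beta_k\nabla f(x^k))-x^k,\qquad
\Delta_k:=-\la\nabla f(x^k),d^k\ra.
\end{equation}
\noindent{\bf Stop Criterion:} Stop if $d^k=0$.

\noindent{\bf Inner Loop:} Let $\alpha_k$ be the largest
$\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
\begin{equation}\label{armijo}
f(x^k+\alpha d^k)\le f(x^k)-\delta\alpha\Delta_k.
\end{equation}
\noindent{\bf Iterative Step 2:} Put $x^{k+1}:=x^k+\alpha_kd^k$ and repeat
from Iterative Step 1.
\end{minipage}}\end{center}

Let $x^k,y\in C$. By \eqref{proj},
$\la-\beta_k\nabla f(x^k)-d^k,\,y-x^k-d^k\ra\le0$. Expanding this and using
\eqref{grad}, we get
\begin{equation}\label{key}
\beta_k\big(f(x^k)-f(y)\big)+\|d^k\|^2\le\beta_k\Delta_k+\la d^k,y-x^k\ra .
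\end{equation}
The choice $y=x^k$ gives
\begin{equation}\label{desc}
\|d^k\|^2\le\hat\beta\,\Delta_k .
\end{equation}
If $d^k=0$, then \eqref{key} says that $x^k\in S_*$. Otherwise $\Delta_k>0$,
and the inner loop is finite because
$(f(x^k+\alpha d^k)-f(x^k))/\alpha\to-\Delta_k<-\delta\Delta_k$ as
$\alpha\downarrow0$. The whole segment from $x^k$ to $x^k+d^k$ lies in $C$. So
the algorithm is well defined, and we may suppose that it never stops.

The first lemma is the classical stationarity argument for the Armijo rule;
compare \cite[Section 2.2]{bertsekas} and \cite[Proposition 2.1]{BP}. It does
not use Iterative Step 2.

\begin{lemma}\label{l:armijo}
Let $(x^k)_{k\in\NN}$ be any sequence in $C$, with $d^k\ne0$ and $\alpha_k$
given by \eqref{dir} and the inner loop. If $(x^k)_{k\in\NN}$ converges in
norm and $\alpha_kd^k\to0$, then $f(x^k)\to f_*$.
\end{lemma}

\begin{proof}
Put $t_k:=\min\{1,\alpha_k/\theta\}$ and $u^k:=x^k+t_kd^k\in C$. The points
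$u^k$ and $x^k$ have the same limit in $C$, so
$\eta_k:=\|\nabla f(u^k)-\nabla f(x^k)\|\to0$ by \eqref{H}. If $\alpha_k<1$,
then $t_k$ violates \eqref{armijo}, and \eqref{grad} yields
\[
-\delta\Delta_k<\frac{f(u^k)-f(x^k)}{t_k}\le\la\nabla f(u^k),d^k\ra
\le-\Delta_k+\eta_k\|d^k\|.
\]
With \eqref{desc}, this gives $\|d^k\|\le\hat\beta\eta_k/(1-\delta)$. If
$\alpha_k=1$, then $d^k=\alpha_kd^k$. Hence $d^k\to0$. Since $x^k$ and
$\nabla f(x^k)$ converge, the right-hand side of \eqref{key} tends to zero.
Taking $y\in S_*$ there and using $\beta_k\ge\check\beta$ finishes the proof.
\end{proof}

The second lemma starts from the quasi-Fej\'er computation of
\cite{iusem,BO,BP}. What we add to that computation is its last step, which
bounds the length of $x^{k+1}-x^k$ rather than its square.

\begin{lemma}\label{l:length}
Let $(x^k)_{k\in\NN}$ be generated by {\bf Algorithm A1}, and let $y\in S_*$.
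Put $r_k:=f(x^k)-f_*$ and $E_k(y):=\|x^k-y\|^2+(2\hat\beta/\delta)\,r_k$. Then
\begin{equation}\label{length}
E_k(y)-E_{k+1}(y)\ge\sqrt{8\check\beta r_k}\;\|x^{k+1}-x^k\|
\quad\mbox{for all }k.
\end{equation}
\end{lemma}

\begin{proof}
Expand $\|x^k+\alpha_kd^k-y\|^2$. Using first \eqref{armijo}, then \eqref{key}
with $\alpha_k\le1$, and then $a^2+b^2\ge2ab$, we obtain
\begin{align*}
E_k(y)-E_{k+1}(y)
&\ge2\alpha_k\big(\la d^k,y-x^k\ra+\beta_k\Delta_k\big)-\alpha_k^2\|d^k\|^2\\
&\ge\alpha_k\big(2\check\beta r_k+\|d^k\|^2\big)
\ge\sqrt{8\check\beta r_k}\;\alpha_k\|d^k\|.\qedhere
\end{align*}
\end{proof}

The main result contains \cite[Theorems 3.1 and 3.2]{BO}.

\begin{theorem}\label{t:weak}
Under \eqref{H}, {\bf Algorithm A1} either stops at a solution of
problem~\eqref{prob} or generates a sequence that converges weakly to a
solution and satisfies $f(x^k)\to f_*$.
\end{theorem}

\begin{proof}
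By \eqref{armijo}, $r_k$ decreases to some $r\ge0$. Suppose that $r>0$. Since
$E_k(y)\ge0$, summing \eqref{length} gives $\sum_k\|x^{k+1}-x^k\|<\infty$.
Then $(x^k)_{k\in\NN}$ converges in norm and $\alpha_kd^k=x^{k+1}-x^k\to0$, so
Lemma~\ref{l:armijo} gives $r=0$, a contradiction. Thus $f(x^k)\to f_*$, and
all weak cluster points lie in $S_*$ by \eqref{lsc}.

We conclude with Opial's argument \cite{opial}. For each $y\in S_*$, the
numbers $E_k(y)$ are nonincreasing and therefore converge. In particular,
$(x^k)_{k\in\NN}$ is bounded. If $p$ and $q$ are weak cluster points, then
\[
E_k(p)-E_k(q)=2\la x^k,q-p\ra+\|p\|^2-\|q\|^2
\]
converges. Hence $\la p,q-p\ra=\la q,q-p\ra$, that is, $p=q$.
\end{proof}

\section{Strong Convergence of the Modified Method}\label{s:strong}

\subsection{Some Comments on the Modification}

The second algorithm of \cite{BO} is an instance of the level methods of
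\cite{BOlevel}. It uses the line search only to set a target value for $f$,
and it obtains the next iterate by projecting $x^0$ onto the intersection of
$C$ with two halfspaces. This way of forcing strong convergence is due to
Haugazeau \cite{haugazeau}; see also \cite{SS,BCstrong}. The geometric part of
the proof below is the usual one for such schemes. Our change is in the order
of the steps: norm convergence is proved before anything is known about
optimality, so that Lemma~\ref{l:armijo} applies again.

\subsection{The Algorithm and Its Convergence}

The parameters are those of Section~\ref{s:weak}.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
\noindent{\bf Algorithm A2}

\medskip
\noindent{\bf Initialization Step:} Choose $x^0\in C$ and put
$\ell_{-1}:=\infty$.

\noindent{\bf Iterative Step 1:} Compute $d^k$ and $\Delta_k$ by \eqref{dir}.

\noindent{\bf Stop Criterion 1:} Stop if $d^k=0$.

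\noindent{\bf Inner Loop:} Find $\alpha_k$ as in Algorithm A1, and put
$\ell_k:=\min\{\ell_{k-1},f(x^k+\alpha_kd^k)\}$.

\noindent{\bf Iterative Step 2:} Put $x^{k+1}:=P_{C\cap H_k\cap W_k}(x^0)$,
where
\begin{align*}
H_k&:=\{x\in\HH\mid f(x^k)+\la\nabla f(x^k),x-x^k\ra\le\ell_k\},\\
W_k&:=\{x\in\HH\mid\la x-x^k,x^0-x^k\ra\le0\}.
\end{align*}
\noindent{\bf Stop Criterion 2:} Stop if $x^{k+1}=x^k$. Otherwise repeat from
Iterative Step 1.
\end{minipage}}\end{center}

\begin{lemma}\label{l:incl}
If $\ell_k$ has been computed, then every $y\in C$ with $f(y)\le\ell_k$ lies
in $H_k\cap W_k$. Moreover, $x^{k+1}$ is well defined and
$S_*\subset W_{k+1}$.
\end{lemma}

\begin{proof}
For $j\le k$ we have $f(y)\le\ell_j$, so $y\in H_j$ by \eqref{grad}. Also
$y\in W_0=\HH$, and $y\in C\cap H_j\cap W_j$ implies $y\in W_{j+1}$ by
\eqref{proj}. The first claim follows by induction. Since $\ell_k$ is a value
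of $f$ on $C$, that claim applies to every $y\in S_*$. So
$C\cap H_k\cap W_k$ is nonempty, and one more use of \eqref{proj} gives
$S_*\subset W_{k+1}$.
\end{proof}

Expanding a square shows that
\begin{equation}\label{pyth}
\|x^k-x^0\|^2+\|v-x^k\|^2\le\|v-x^0\|^2\quad\mbox{for all }v\in W_k.
\end{equation}
From \eqref{desc}, \eqref{armijo} and $x^{k+1}\in H_k$, in this order, we get
\begin{equation}\label{chain}
\frac{\delta}{\hat\beta}\,\|\alpha_kd^k\|^2\le\delta\alpha_k\Delta_k
\le f(x^k)-\ell_k\le\|\nabla f(x^k)\|\,\|x^{k+1}-x^k\|.
\end{equation}
In particular, Stop Criterion 2 is never met.

The next theorem contains \cite[Theorem 4.1]{BO}, where boundedness of
$\nabla f$ on bounded sets is assumed along with the standing hypothesis of
uniform continuity on bounded sets.

\begin{theorem}\label{t:strong}
Assume \eqref{H} and that $\nabla f$ is bounded on bounded subsets of $C$. Let
$x_*:=P_{S_*}(x^0)$. Then the iterates of {\bf Algorithm A2} lie in the closed
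ball having the segment $[x^0,x_*]$ as a diameter, and they either terminate
at $x_*$ or converge strongly to $x_*$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:incl}, $x_*\in W_k$ for every iterate $x^k$. This says that
$\la x_*-x^k,x^0-x^k\ra\le0$, which is the assertion about the ball. In
particular, $\|x^k-x^0\|\le\|x_*-x^0\|$. If the algorithm stops at $x^k$, then
$x^k\in S_*$ by \eqref{key}, and so $x^k=x_*$.

Suppose that it does not stop. By \eqref{pyth} with $v=x^{k+1}$, the numbers
$\|x^k-x^0\|$ increase to a limit $\rho\le\|x_*-x^0\|$, and
$x^{k+1}-x^k\to0$. The gradients $\nabla f(x^k)$ are bounded, so \eqref{chain}
gives $\alpha_kd^k\to0$ and $f(x^k)\to\inf_j\ell_j$. Let $p$ be a weak cluster
point. Then $\|p-x^0\|\le\rho$, and $p\in W_k$ for all $k$ by \eqref{lsc} and
Lemma~\ref{l:incl}. Now \eqref{pyth} yields
\[
\|p-x^k\|^2\le\rho^2-\|x^k-x^0\|^2\to0.
\]
Lemma~\ref{l:armijo} and \eqref{lsc} therefore give $p\in S_*$. Since
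$\|p-x^0\|\le\|x_*-x^0\|$, we have $p=x_*$.
\end{proof}

\section{Final Remarks}\label{s:final}

The proof of Theorem~\ref{t:weak} dispenses with the steps that \cite{BO} uses
to handle weak cluster points: the bound on $\nabla f$ over bounded sets, the
selection of subsequences according to the behavior of $\alpha_k$, the
comparison of gradients along weakly convergent sequences, and the appeal to
maximal monotonicity. It also needs neither the abstract convergence principle
nor the lemmas on weakly compact sets of \cite{salzo}, whose setting is of
course broader than ours. Their place is taken by the last inequality in the
proof of Lemma~\ref{l:length}. Apart from Opial's argument, the remaining
steps are already needed when $\HH=\RR^n$.

Continuity of $\nabla f$ is used only in Lemma~\ref{l:armijo}, and there only
at one point, the norm limit of the iterates. This is why
Theorems~\ref{t:weak} and~\ref{t:strong} cover problems such as
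Example~\ref{ex}, which do not satisfy the hypotheses of \cite{BO,BN,salzo}.

{\small
\begin{thebibliography}{99}

\bibitem{AIS} Ya.I. Alber, A.N. Iusem and M.V. Solodov. On the projected
subgradient method for nonsmooth convex optimization in a Hilbert space.
\emph{Math. Program.} 81 (1998), 23--35.

\bibitem{armijo} L. Armijo. Minimization of functions having Lipschitz
continuous first partial derivatives. \emph{Pacific J. Math.} 16 (1966), 1--3.

\bibitem{BCstrong} H.H. Bauschke and P.L. Combettes. A weak-to-strong
convergence principle for Fej\'er-monotone methods in Hilbert spaces.
\emph{Math. Oper. Res.} 26 (2001), 248--264.

\bibitem{BC} H.H. Bauschke and P.L. Combettes. \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}. Springer, New York, 2011.

\bibitem{BN} J.Y. Bello Cruz and T.T.A. Nghia. On the convergence of the
forward-backward splitting method with linesearches. \emph{Optim. Methods
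Softw.} 31 (2016), 1209--1238. arXiv:1501.02501.

\bibitem{BOlevel} J.Y. Bello Cruz and W. de Oliveira. Level bundle-like
algorithms for convex optimization. \emph{J. Global Optim.} 59 (2014),
787--809.

\bibitem{BO} J.Y. Bello Cruz and W. de Oliveira. On weak and strong
convergence of the projected gradient method for convex optimization in real
Hilbert spaces. \emph{Numer. Funct. Anal. Optim.} 37 (2016), 129--144.
Theorem numbers refer to the arXiv version, first posted in February 2014.

\bibitem{bertsekas} D.P. Bertsekas. \emph{Nonlinear Programming}, 2nd edition.
Athena Scientific, Belmont, 1999.

\bibitem{BP} S. Bonettini and M. Prato. New convergence results for the scaled
gradient projection method. \emph{Inverse Problems} 31 (2015), 095008.
arXiv:1406.6601.

\bibitem{BGIS} R. Burachik, L.M. Gra\~na Drummond, A.N. Iusem and B.F.
Svaiter. Full convergence of the steepest descent method with inexact line
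searches. \emph{Optimization} 32 (1995), 137--146.

\bibitem{goldstein} A.A. Goldstein. Convex programming in Hilbert space.
\emph{Bull. Amer. Math. Soc.} 70 (1964), 709--710.

\bibitem{haugazeau} Y. Haugazeau. \emph{Sur les in\'equations variationnelles
et la minimisation de fonctionnelles convexes}. Th\`ese, Universit\'e de
Paris, 1968.

\bibitem{iusem} A.N. Iusem. On the convergence properties of the projected
gradient method for convex optimization. \emph{Comput. Appl. Math.} 22 (2003),
37--52.

\bibitem{KM} K.C. Kiwiel and K. Murty. Convergence of the steepest descent
method for minimizing quasiconvex functions. \emph{J. Optim. Theory Appl.} 89
(1996), 221--226.

\bibitem{opial} Z. Opial. Weak convergence of the sequence of successive
approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.} 73
(1967), 591--597.

\bibitem{salzo} S. Salzo. The variable metric forward-backward splitting
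algorithm under mild differentiability assumptions. \emph{SIAM J. Optim.} 27
(2017), 2153--2181. arXiv:1605.00952.

\bibitem{SS} M.V. Solodov and B.F. Svaiter. Forcing strong convergence of
proximal point iterations in a Hilbert space. \emph{Math. Program.} 87 (2000),
189--202.

\end{thebibliography}
}
\end{document}
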